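# GRADIENT PROJECTION WITH GROWING STEPS: EXACT RATES AND COUNTEREXAMPLES

Claude

*Autonomous unpublished manuscript*

We determine what is lost when the steps of the gradient projection method have no upper bound. Assume that the objective is convex with a Lipschitz gradient and that a solution exists. Assume also that the steps are bounded away from zero, satisfy the Armijo condition with constant $\mu\in(0,1)$, and grow by a factor of at most $\theta>1$ per iteration. We prove that the worst-case error after $k$ iterations has exact order $k^{-p}$, where $p=\min\{1,-\log(1-\mu)/\log\theta\}$. The lower bound is attained by a warm-started Armijo procedure on bound constrained problems with $O(\log k)$ variables. The iterates converge on all problems in this class if and only if $\theta(1-\mu)\le1$. For a search that extrapolates freely there is no rate at all, even with five variables and two bounds. Without convexity, any growth factor $\theta>1$ can keep the projected gradients away from zero.

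*Key words:* Gradient projection, Armijo procedure, bound constrained problems, lower bounds, rate of convergence.

## 1. Introduction

We are concerned with line searches that start from the step accepted at the previous iteration and are allowed to increase it. Such searches save function evaluations and adapt to the scale of the problem, but their steps need not be bounded. We show that for the gradient projection method this freedom has a price, and we compute the price.

Consider the problem
$$\min\{f(x):x\in\Omega\},\tag{1.1}$$
where $\Omega\subset R^n$ is nonempty, closed and convex. With $P$ the Euclidean projection into $\Omega$, the method is
$$x_{k+1}=x_k(\alpha_k),\qquad x_k(\alpha)=P(x_k-\alpha\nabla f(x_k)).\tag{1.2}$$
Given $\mu\in(0,1)$, we call $\alpha>0$ *acceptable* if it satisfies the condition of Bertsekas (1976),
$$f(x_k(\alpha))\le f(x_k)-\mu(\nabla f(x_k),x_k-x_k(\alpha)).\tag{1.3}$$
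The inner product in (1.3) is the *predicted decrease*.

Calamai and Moré (1987) proved that limit points of (1.2) are stationary whenever the steps are acceptable and not too small. They emphasized that this result needs no upper bound on the steps. Their main result, Theorem 3.2, concerns the projected gradient $\nabla_\Omega f(x)$, which is the projection of $-\nabla f(x)$ into the tangent cone at $x$. It states that $\nabla_\Omega f(x_k)\to0$ if $f$ is bounded below, $\nabla f$ is uniformly continuous, and in addition
$$\sup_k\alpha_k<\infty.\tag{1.4}$$
We ask how far (1.4) can be relaxed. The question has practical content. For example, the method of Lin (2007), which adapts a search of Lin and Moré (1999), enlarges the previous step for as long as (1.3) holds.

Much is known when $f$ is convex. Estimates of order $1/k$ for the function values appear in Dunn (1981). Wang and Xiu (2000) and Iusem (2003) proved convergence of the whole sequence for bounded steps. Salzo (2017) obtained convergence and an $o(1/k)$ rate for several related searches, again with bounded trial steps.

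Growing steps have been analyzed in other settings. Nesterov (2013) increases the step geometrically, but replaces (1.3) by a more restrictive quadratic test. For unconstrained problems that test is (1.3) with $\mu=\frac12$, and long Armijo steps with $\mu\ge\frac12$ are studied by Vaswani and Babanezhad (2025). Fox, Mishkin, Vaswani and Schmidt (2025) analyze an extrapolating search for strongly convex unconstrained problems. On the negative side, Bolte and Pauwels (2022) constructed a smooth convex function on which steepest descent with exact line searches does not converge; condition (1.3) is not imposed there.

These results leave open the behavior of (1.2, 1.3) when (1.4) is replaced by
$$\alpha_k\le\theta\alpha_{k-1},\qquad\theta>1.\tag{1.5}$$
For convex problems with a Lipschitz gradient and a solution, we show that the answer is governed by
$$p=\min\left\{1,\frac{-\log(1-\mu)}{\log\theta}\right\}.\tag{1.6}$$
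After $k$ iterations the worst-case error has order $k^{-p}$, and the smallest projected gradient has worst-case order $k^{-(1+p)/2}$. For $\mu=10^{-4}$ and step doubling, $p$ is about $0.00014$. A conservative $\mu$ is not enough, since $\mu=\frac12$ and $\theta=4$ give $p=\frac12$. In this last case the loss is due entirely to the constraints.

Section 2 establishes the upper bounds, and Section 3 develops two tools for building examples. In Section 4 we show that the upper bounds are attained, up to constant factors, on bound constrained problems which depend on the number of iterations.

Section 5 deals with a single problem in a fixed dimension. If $p<1$, the iterates can fail to converge on a compact box. On an unbounded box the error can be as large as $k^{-s}$ infinitely often, for any given $s>p$. With Lin's search, $k^{-s}$ can be replaced by any sequence that tends to zero. Finally, Section 6 shows that for nonconvex $f$ the theorem of Calamai and Moré fails under (1.5) for every $\theta>1$.

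## 2. Upper bounds

We consider two procedures. Both use constants $\beta\in(0,1)$ and $\gamma>0$, and set $\alpha_{-1}=\gamma$.

**Algorithm 2.1.** Let $\theta$ be a positive integer power of $1/\beta$. Choose $\alpha_k$ as the first acceptable member of the sequence $\beta^i\theta\alpha_{k-1}$, $i=0,1,\dots$.

**Algorithm 2.2** (Lin (2007)). Start with $\alpha=\alpha_{k-1}$, and let $\alpha_k$ be the result of (a) or (b):

(a) If $\alpha$ is not acceptable, multiply it by $\beta$ until it is.

(b) Otherwise replace $\alpha$ by $\alpha/\beta$ for as long as $\alpha/\beta$ is acceptable and $x_k(\alpha/\beta)\ne x_k(\alpha)$.

Every $\theta>1$ occurs in Algorithm 2.1, because we may take $\beta=1/\theta$.

In this section $f$ is convex on $R^n$, its gradient has Lipschitz constant $\kappa$, and $x^*$ solves (1.1). We write
$$\delta_k=f(x_k)-f(x^*),\qquad \rho_k=\|x_k-x^*\|,\qquad d_k=(\nabla f(x_k),x_k-x_{k+1}).$$
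Thus $\alpha_k$ is acceptable when $\mu d_k\le\delta_k-\delta_{k+1}$. The variational characterization of the projection is
$$\alpha_k(\nabla f(x_k),x_{k+1}-z)\le(x_{k+1}-x_k,z-x_{k+1}),\qquad z\in\Omega.\tag{2.1}$$
The choice $z=x_k$ gives
$$\|x_{k+1}-x_k\|^2\le\alpha_kd_k.\tag{2.2}$$
As Dunn (1981) observed, it follows that every $\alpha\le2(1-\mu)/\kappa$ is acceptable. Hence the steps of both algorithms are at least $\min\{\gamma,2\beta(1-\mu)/\kappa\}$.

The choice $z=x^*$ and the convexity of $f$ give
$$2\alpha_k(\delta_k-d_k)\le2(x_{k+1}-x_k,x^*-x_{k+1})=\rho_k^2-\rho_{k+1}^2-\|x_{k+1}-x_k\|^2.\tag{2.3}$$
The distance $\rho_k$ may increase when $d_k>\delta_k$. Our first result limits this increase in terms of the progress in $f$.

**Lemma 2.3.** *Assume that the steps are acceptable and satisfy* (1.5) *with $\alpha_{-1}=\gamma$. Set $\nu=1/p-1$ and*
$$E_k=\rho_k^2+\frac{2p}{\mu}\alpha_{k-1}\delta_k.$$
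*If $\delta_{k+1}>0$ then $E_{k+1}\delta_{k+1}^\nu\le E_k\delta_k^\nu$.*

**Proof.** Let $q=1-\mu$ and $\lambda=\delta_{k+1}/\delta_k\in(0,1]$. Since $\mu d_k\le(1-\lambda)\delta_k$, inequality (2.3) yields
$$E_{k+1}\le\rho_k^2+\frac2\mu\alpha_k\delta_k\,\bigl(q-(1-p)\lambda\bigr).$$
The weighted arithmetic-geometric mean inequality shows that
$$q=(q^{1/p}\lambda^{-\nu})^p\lambda^{1-p}\le p\,q^{1/p}\lambda^{-\nu}+(1-p)\lambda.$$
Moreover, $q^{1/p}\theta\le1$ by (1.6), so $q^{1/p}\alpha_k\le\alpha_{k-1}$. Therefore
$$E_{k+1}\le\rho_k^2+\lambda^{-\nu}\frac{2p}\mu\alpha_{k-1}\delta_k\le\lambda^{-\nu}E_k.\qquad\square$$

We also need Lemma 3.1(b) of Calamai and Moré (1987), which can be written as
$$\|\nabla_\Omega f(x)\|=\sup\{-(\nabla f(x),v):v\text{ is a feasible direction at }x,\ \|v\|\le1\}.\tag{2.4}$$

**Theorem 2.4.** *Let $f:R^n\to R$ be convex with a $\kappa$-Lipschitz gradient, and let $x^*$ solve* (1.1). *Assume that the steps are acceptable, satisfy* (1.5) *with $\alpha_{-1}=\gamma$, and are at least $\underline\alpha>0$. Set $B=\delta_0+E_0/\underline\alpha$. Then for $N\ge1$*
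$$\delta_N\le B\left(\frac{2p}{\mu N}\right)^p,\qquad \min_{k\le2N}\|\nabla_\Omega f(x_k)\|^2\le\left(\underline\alpha^{-1/2}+\sqrt{2\kappa}\right)^2\frac{\delta_N}{\mu N}.$$
*If $\theta(1-\mu)\le1$ then $\{x_k\}$ converges to a solution.*

**Proof.** The sequence is constant once $\delta_k=0$, so we need only consider iterates with $\delta_k>0$. The inner product in (2.3) is at most $\|x_{k+1}-x_k\|\rho_k$. Hence (2.2) gives $\delta_k\le d_k+\rho_k(d_k/\alpha_k)^{1/2}$. If $d_k\le\delta_k$ this implies
$$\delta_k^2\le2d_k(\delta_k+\rho_k^2/\alpha_k),\tag{2.5}$$
and (2.5) is obvious if $d_k>\delta_k$. By Lemma 2.3, and because $\delta_k\le\delta_0\le B$,
$$\delta_k+\rho_k^2/\alpha_k\le B(\delta_0/\delta_k)^\nu\le B(B/\delta_k)^\nu.$$
Thus $b_k=\delta_k/B$ satisfies $b_k-b_{k+1}\ge\frac12\mu b_k^{1+1/p}$. The convexity of $b\mapsto b^{-1/p}$ now gives
$$b_{k+1}^{-1/p}\ge b_k^{-1/p}+\frac{\mu}{2p},$$
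and the first estimate follows.

Next, (2.1) and (2.4) imply that
$$\|\nabla_\Omega f(x_{k+1})\|\le\frac{\|x_{k+1}-x_k\|}{\alpha_k}+\|\nabla f(x_{k+1})-\nabla f(x_k)\|.$$
A standard inequality for smooth convex functions (Nesterov (2004), Theorem 2.1.5) bounds the square of the last term by $2\kappa(\delta_{k+1}-\delta_k+d_k)\le2\kappa d_k$. Together with (2.2), this shows that
$$\|\nabla_\Omega f(x_{k+1})\|^2\le\left(\underline\alpha^{-1/2}+\sqrt{2\kappa}\right)^2\frac{\delta_k-\delta_{k+1}}\mu.\tag{2.6}$$
Summing over $N\le k<2N$ yields the second estimate.

If $\theta(1-\mu)\le1$ then $\nu=0$, and $\{E_k\}$ is nonincreasing for every choice of the solution $x^*$. In particular $\{x_k\}$ is bounded, and its limit points are solutions because $\delta_k\to0$. Let $x'$ and $x''$ be limit points. The difference of the corresponding sequences $\{E_k\}$ is $\|x_k-x'\|^2-\|x_k-x''\|^2$. This difference converges, and has both $\pm\|x'-x''\|^2$ as limit points. Hence $x'=x''$. $\square$

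Inequality (2.5) gives an $O(1/k)$ rate whenever $\{\rho_k\}$ is bounded. A slow example must therefore carry the iterates far from $x^*$, and must have a large level set. This is impossible if $\Omega=R^n$ and $\mu\ge\frac12$. In that case (2.2) is an equality, and (2.3) gives $\rho_{k+1}^2\le\rho_k^2+\alpha_k(d_k-2\delta_k)\le\rho_k^2$ for any acceptable step.

## 3. Construction of examples

We prescribe the iterates and the linearizations of $f$ at the iterates, and then interpolate. Multiplying $f$ by a positive constant and dividing $\gamma$ by the same constant does not change the iterates. We therefore take $\gamma=1$ in Sections 3 to 5. In all our examples $\alpha_k\ge\gamma$, so the steps satisfy conditions (2.1) and (2.2) of Calamai and Moré (1987).

**Definition.** *Let $X\subset R^n$, and attach to each $x\in X$ an affine function $\ell_x$ with gradient $g_x$. These data are separated, with constant $c>0$, if*
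$$\ell_x(x)-\ell_z(x)\ge c\max\{\|g_x\|^2,\|g_z\|^2\}\tag{3.1}$$
*for all $x,z\in X$ with $\ell_x\ne\ell_z$.*

The next result is a case of the interpolation theorems of Taylor, Hendrickx and Glineur (2017) and Azagra and Mudarra (2017). We include the short proof.

**Lemma 3.1.** *If the data are separated with constant $c$, then there is a convex $f:R^n\to R$ with a $(2/c)$-Lipschitz gradient whose linearization at each $x\in X$ is $\ell_x$.*

**Proof.** Let $\kappa=2/c$ and $F=\sup_{z\in X}\{\ell_z+\|g_z\|^2/(2\kappa)\}$. By (3.1),
$$\ell_x(x)-\ell_z(x)\ge\|g_x-g_z\|^2/(2\kappa).$$
This says that at $\hat x=x-g_x/\kappa$ the supremum is attained by $z=x$. Thus $F$ is a closed proper convex function and $g_x\in\partial F(\hat x)$. The envelope $f(x)=\min_v\{F(v)+\frac\kappa2\|v-x\|^2\}$ is convex with a $\kappa$-Lipschitz gradient (Moreau (1965)). For $x\in X$ the minimum is attained at $\hat x$, and hence $\nabla f(x)=g_x$ and $f(x)=\ell_x(x)$. $\square$

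Since $f\ge\ell_x$ everywhere, a feasible point to which we attach the zero function is a solution of (1.1).

Our second tool is a valley in which both algorithms are confined to unit steps. Fix $\chi>0$ and $\zeta\in(0,\frac12)$ such that
$$1-(1-\beta)\chi^2<\mu(1+\chi^2)=1-2\zeta.\tag{3.2}$$
It suffices to take $\chi^2$ slightly smaller than $1/\mu-1$.

Let $v_0\in\Omega$. Choose two orthonormal directions along which $\Omega$ is invariant under translation, and let $w$ and $y$ be the corresponding coordinates, measured from $v_0$. Let $\varepsilon>0$, and let $L$ be a positive even integer. The *valley* with base $v_0$, slope $\varepsilon$ and length $L$ consists of the points $v_1,\dots,v_L$, where $v_i$ is obtained from $v_0$ by setting
$$w=i\varepsilon,\qquad y=\begin{cases}0,&i\text{ even},\\ \chi\varepsilon,&i\text{ odd}.\end{cases}$$
To the even and odd points we attach, respectively,
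$$\ell^0=\varepsilon(w-\chi y)-\zeta\varepsilon^2,\qquad\ell^1=\varepsilon(w+\chi y)-(\zeta+\chi^2)\varepsilon^2.$$
Both gradients have squared norm $(1+\chi^2)\varepsilon^2$. At $v_i$ the attached function has the value $(i-\zeta)\varepsilon^2\ge\frac12i\varepsilon^2$, and the other function is smaller by $\chi^2\varepsilon^2$. Thus (3.1) holds within a valley, with a constant independent of $\varepsilon$ and $L$. Also note that
$$\max\{\ell^0,\ell^1\}\le-\zeta\varepsilon^2\quad\text{wherever}\quad w+\chi|y|\le0.\tag{3.3}$$

**Lemma 3.2.** *Let $f$ be convex with the prescribed linearizations on a valley, and let $f(v_0)\le\zeta\varepsilon^2$. If Algorithm* 2.1 *or* 2.2 *is at $v_L$ and the previous step is a nonnegative integer power of $1/\beta$, then the next iterates are $v_{L-1},\dots,v_0$, each reached with a unit step.*

**Proof.** A step $\alpha$ from $v_i$ has predicted decrease $\alpha(1+\chi^2)\varepsilon^2$. The unit step leads to $v_{i-1}$ and decreases $f$ by at least $(1-2\zeta)\varepsilon^2$, so it is acceptable.

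Now let $\alpha\ge1/\beta$. The valley function that is not attached to $v_i$ is a minorant of $f$, and its value at the trial point is $f(v_i)-\chi^2\varepsilon^2-\alpha(1-\chi^2)\varepsilon^2$. The decrease in $f$ is therefore at most $\alpha(1-(1-\beta)\chi^2)\varepsilon^2$. By (3.2), $\alpha$ is not acceptable. Hence both algorithms select the unit step. $\square$

## 4. Bound constraints—the worst case

The examples work in three phases. First the iterates move from one edge of an orthant to another. The bounds absorb most of each step, so the step grows by the factor $\theta$ while the error falls by a factor close to $1-\mu$. Next, one long step carries the iterate far from the solution. Finally the iterate has to return through a valley.

**Theorem 4.1.** *There are positive constants $\kappa$ and $c$, depending only on $\mu,\beta,\theta,\gamma$, with the following property. For each $N\ge1$ there is a bound constrained problem with at most $3+\log_\theta(2N)$ variables, and a starting point $x_0$, such that:*

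(a) *$f$ is convex on $R^n$ with a $\kappa$-Lipschitz gradient.*

(b) *There is a solution $x^*$ with $\nabla f(x^*)=0$ and $\|x_0-x^*\|=1$.*

(c) *The iterates of Algorithm* 2.1 *satisfy*
$$f(x_N)-f(x^*)\ge cN^{-p},\qquad\min_{k\le N}\|\nabla_\Omega f(x_k)\|\ge cN^{-(1+p)/2}.$$

**Proof.** We attach the zero function to $x^*=0$, and use a valley of length $2N$ with base $0$.

If $p=1$, take $\Omega=R^2$, $\varepsilon=1/(2N)$ and $x_0=v_{2N}$. The data are separated by (3.3) and the remarks preceding it. Lemma 3.2 gives $f(x_N)=f(v_N)\ge1/(8N)$, and the gradients in the valley have norm at least $1/(2N)$.

Assume now that $p<1$, so that $q=1-\mu=\theta^{-p}>1/\theta$. Define
$$\lambda=\max\{q^2,1/\theta\}<q,\qquad A=\frac2{q-\lambda},\qquad h_k=A(q^k+\lambda^k),$$
and note that
$$qh_k-h_{k+1}=2\lambda^k.\tag{4.1}$$
Choose the integer $M\ge0$ with $\theta^M<2N\le\theta^{M+1}$. The variables are $t_0,\dots,t_M,w,y$, and the constraints are $t_k\ge0$. The slope of the valley is given by $4N\varepsilon^2=h_{M+1}$.

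For $0\le k\le M$ let $x_k$ be the unit vector of the variable $t_k$, and let $\alpha_k=\theta^{k+1}$. Set $x_{M+1}=v_{2N}$. Since $\|x_{M+1}\|^2=Nh_{M+1}$, we have
$$\frac{\|x_{k+1}\|^2}{\alpha_k}\le\lambda^k\quad(k<M),\qquad\frac{\|x_{M+1}\|^2}{\alpha_M}\le\frac{h_{M+1}}2.\tag{4.2}$$
For $k\le M$ attach to $x_k$ the function
$$\ell_k(x)=(h_k+\lambda^k)\,t_k-\frac{(x_{k+1},x)}{\alpha_k}-\lambda^k.$$

We claim that the data are separated with a constant independent of $N$. By (4.2) and the inequalities $q^{2k}\le\lambda^k$ and $1/\alpha_k\le\lambda^k$,
$$\|\nabla\ell_k\|^2\le\bigl((2A+1)^2+A\bigr)\lambda^k.$$
Moreover, $\ell_k(x_k)=h_k\ge\lambda^k$. Every other data point is nonnegative and has $t_k=0$, so $\ell_k\le-\lambda^k$ there. Outside the valley all data points have $w=y=0$, and (3.3) applies.

Thus, for some $c'>0$ independent of $N$, each function with gradient $g$ is at least $c'\|g\|^2$ at its own points and at most $-c'\|g\|^2$ at the other points. The only exception is the comparison of $\ell^0$ with $\ell^1$ inside the valley, which has already been made. This proves the claim, and Lemma 3.1 provides an $f$ that satisfies (a) and (b).

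We now follow the algorithm. For $k\le M$,
$$x_k-\alpha_k\nabla f(x_k)=\bigl(1-\alpha_k(h_k+\lambda^k)\bigr)x_k+x_{k+1}.$$
Since $\alpha_kh_k\ge(\theta q)^k\ge1$, the projection of this point is $x_{k+1}$. The predicted decrease is $h_k+\lambda^k+\|x_{k+1}\|^2/\alpha_k$. In view of (4.1), the step is acceptable if
$$f(x_{k+1})+\|x_{k+1}\|^2/\alpha_k\le h_{k+1}+\lambda^k.$$
This follows from (4.2), because $f(x_{k+1})=h_{k+1}$ for $k<M$, and $f(x_{M+1})\le2N\varepsilon^2=h_{M+1}/2$. Hence Algorithm 2.1 accepts its first trial at $x_0,\dots,x_M$. By Lemma 3.2 it then descends the valley.

In particular $x_{M+N}=v_{N+1}$, and so
$$f(x_N)\ge f(v_{N+1})\ge N\varepsilon^2=\tfrac14h_{M+1}\ge\tfrac14Aq\,(2N)^{-p}.$$
Finally, $\|x_k\|^2\le\max\{1,(1+\chi^2)Nh_{M+1}\}=O(N^{1-p})$. Convexity and (2.4) give
$$\|\nabla_\Omega f(x_k)\|\ge f(x_k)/\|x_k\|\ge f(x_N)/\|x_k\|,\qquad k\le N,$$
which is the second estimate in (c). $\square$

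For these problems $\delta_0\le\kappa/2$, so the constant $B$ of Theorem 2.4 is bounded independently of $N$. Both exponents in Theorem 2.4 are therefore exact, for all $\mu\in(0,1)$ and $\theta>1$.

## 5. Bound constraints—fixed problems

Theorem 4.1 uses a new variable for each increase of the step, and a new problem for each $N$. To obtain asymptotic results we use $m\ge2$ bounded variables cyclically. Let $\sigma\in(0,1)$ satisfy
$$1-\sigma^2>\mu(1+\sigma^m).\tag{5.1}$$
Choose $\eta<\frac12$ slightly larger than $\sigma^m/(1+\sigma^m)$, so that $(1-\eta)(1-\sigma^2)>\mu$. Then $c_0=(1-\sigma^m)(\eta-(1-\eta)\sigma^m)$ belongs to $(0,\eta)$. Choose $A$ with
$$Ac_0\ge2,\qquad A(1-\eta)(1-\sigma^2)\ge\mu(A+2).\tag{5.2}$$

Write $x=(t,z)$ with $t\in R^m$, and let $e_i$ be the unit vectors of $R^m$, indexed modulo $m$. Let $Z$ be a set of values of $z$. A *ladder* consists of radii $r_i>0$, steps $\hat\alpha_i\ge1$ and points $z_i,z_i^+\in Z$, for $i\ge0$, such that
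$$r_{i+1}\le\sigma r_i,\qquad\|z_i^+-z_i\|^2\le\hat\alpha_ir_i^2,\qquad(z_i^+-z_i,z_i-z)\le\hat\alpha_ir_i^2\quad(z\in Z).\tag{5.3}$$
The $i$th *rung* is the point $(r_ie_i,z_i)$. We attach to it the function
$$\ell_i(t,z)=Ar_i\bigl((e_i,t)-\eta r_i\bigr)-\frac{r_{i+1}(e_{i+1},t)+(z_i^+-z_i,z-z_i)}{\hat\alpha_i}.$$
The value of $\ell_i$ at its rung is $h_i=A(1-\eta)r_i^2$, and $\|\nabla\ell_i\|^2\le(A^2+2)r_i^2$.

**Lemma 5.1.** *A ladder has the following properties.*

(a) *For $z\in Z$ and $l\ne i$,*
$$\ell_i(r_le_l,z)\le h_l-\max\{r_i^2,r_l^2\},\qquad\ell_i(r_ie_i,z)\le h_i+r_i^2,\qquad\ell_i(0,z)\le-r_i^2.$$

(b) *Let $\Omega$ be a box with lower bounds $t\ge0$ that contains the $i$th rung and the point $x^+=(r_{i+1}e_{i+1},z_i^+)$. If $\ell_i$ is the linearization of $f$ at the rung, then the step $\hat\alpha_i$ leads to $x^+$. This step is acceptable if $f(x^+)\le\sigma^2h_i$.*

**Proof.** For $t\ge0$ and $z\in Z$, condition (5.3) gives
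$$\ell_i(t,z)\le Ar_i\bigl((e_i,t)-\eta r_i\bigr)+r_i^2.$$
The last two inequalities in (a) follow because $A\eta\ge2$. For the first it suffices, by (5.2), to show that
$$(1-\eta)r_l^2-r_ir_l(e_i,e_l)+\eta r_i^2\ge c_0\max\{r_i^2,r_l^2\}.$$
This is clear if $e_l\ne e_i$. Otherwise the left side is $(r_l-r_i)((1-\eta)r_l-\eta r_i)$, and the smaller radius is at most $\sigma^m$ times the larger. The inequality then follows from the definition of $c_0$ and from $\eta<\frac12$.

Before projection, the step $\hat\alpha_i$ leads to $x^++((1-A\hat\alpha_i)r_ie_i,0)$. Since $A\hat\alpha_i\ge1$, the projection is $x^+$. The predicted decrease is
$$Ar_i^2+\bigl(r_{i+1}^2+\|z_i^+-z_i\|^2\bigr)/\hat\alpha_i\le(A+2)r_i^2,$$
while the actual decrease is at least $(1-\sigma^2)h_i$. Thus (5.2) yields (b). $\square$

Our first application shows that the convergence condition in Theorem 2.4 cannot be weakened, even on a compact set.

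**Theorem 5.2.** *If $\theta(1-\mu)>1$, then for some $n$ there are a convex $f:R^n\to R$ with a Lipschitz gradient and a starting point in $\Omega=[0,1]^n$ for which the iterates of Algorithm* 2.1 *do not converge.*

**Proof.** Let $\sigma=\theta^{-1/2}$. Then $1-\sigma^2>\mu$, so (5.1) holds for large $m$. Let $n=m+1$ and $Z=\{0,1\}$, and set
$$r_i=\sigma^i,\qquad\hat\alpha_i=\theta^{i+1},\qquad z_i=i\bmod2,\qquad z_i^+=z_{i+1}.$$
Condition (5.3) holds because $\hat\alpha_ir_i^2=\theta>1$. Attach the zero function to the origin. The data are separated by Lemma 5.1(a), and Lemma 3.1 provides $f$. By Lemma 5.1(b), Algorithm 2.1 started at the first rung visits all the rungs in order. Its last coordinate alternates between $0$ and $1$. $\square$

We now insert infinitely many valleys into a ladder.

**Theorem 5.3.** *Let $m\ge2$ and $s\in(0,1)$ satisfy*
$$1-\theta^{-s}>\mu(1+\theta^{-sm/2}),\tag{5.4}$$
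*and let $\Omega=R^m_+\times R^3$. There are a convex $f:R^{m+3}\to R$ with a Lipschitz gradient, a solution $x^*$ of* (1.1), *and a starting point for which Algorithm* 2.1 *gives $\|x_k\|\to\infty$ and*
$$f(x_k)-f(x^*)\ge k^{-s}\quad\text{for infinitely many }k.$$

**Proof.** Choose $\sigma$ slightly larger than $\theta^{-s/2}$, so that (5.1) holds and $\theta\sigma^2>\theta^s\sigma^2>1$. Fix $K\ge4$, and write $z=(u,y)$ with $u\in R^2$.

We first describe the position of the valleys. The construction will produce numbers $\tau_0=0$ and $\tau_{j+1}\ge\max\{8,5\tau_j\}$. Define
$$U_j=\tau_j(4^j,1),\qquad n_j=(-\tfrac124^{-j},1),\qquad\omega_j=n_j/\|n_j\|,\qquad w_j(u)=(\omega_j,u-U_j).$$
Let $S_j$ be the segment from $U_j$ to $V_j=U_j+(\tau_j/K)\omega_j$. Thus $S_0=\{0\}$. Every $u\in S_i$ satisfies
$$u_1\ge\tfrac{15}{16}4^i\tau_i,\qquad\tau_i\le u_2\le\tfrac54\tau_i.\tag{5.5}$$
For $j\ge1$ we have $(n_j,u-U_j)=u_2-\frac124^{-j}u_1-\frac12\tau_j$. On $S_i$ this is at most $-\tau_j/2$ if $i>j$, and at most $-\tau_j/4$ if $i<j$. Since $\|n_j\|\le2$,
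$$w_j(u)\le-\tau_j/8\le-1,\qquad u\in S_i,\quad i\ne j,\quad j\ge1.\tag{5.6}$$

We build the ladder in stages $j=0,1,\dots$, starting with $r_0=1$. Assume that $\tau_j$ and the first radius of stage $j$ are known. The stage has $M$ rungs, where $M$ is chosen below. Their radii decrease by the factor $\sigma$, their steps are $\theta,\dots,\theta^M$, and they all have $z_i=(U_j,0)$. We set $z_i^+=z_i$ except at the last rung, where $z_i^+=(V_{j+1},0)$.

Let $r$, $h$ and $\hat\alpha$ be the radius, value and step of this last rung. Define
$$\tau_{j+1}=4^{-j-2}r\sqrt{\hat\alpha},\qquad D=\tau_{j+1}/K.$$
Let $L$ be the least even integer with $L\ge D^2/(\sigma^2h)$, and let $\varepsilon=D/L$. Then $L\varepsilon^2\le\sigma^2h$.

Up to positive factors that do not depend on $M$, the quantities $h$, $\tau_{j+1}^2$ and $D^2/h$ are equal to $\sigma^{2M}$, $(\theta\sigma^2)^M$ and $\theta^M$. We can therefore choose $M$ so large that
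$$\tau_{j+1}\ge\max\{8,5\tau_j\},\qquad\chi^2\varepsilon\le1,\qquad L\varepsilon^2\ge\tfrac12\sigma^2h,\tag{5.7}$$
and
$$\tfrac18\sigma^2h\ge(L/2)^{-s}.\tag{5.8}$$
Next choose the first radius $r'\le\sigma r$ of stage $j+1$ so small that its value $h'$ satisfies
$$h'+2r'^2\le\zeta\varepsilon^2.\tag{5.9}$$
Take the first rung of stage $j+1$ as the base of a valley with coordinates $w_{j+1}$ and $y$, slope $\varepsilon$ and length $L$. This valley lies over $S_{j+1}$. Since $L\varepsilon=D$, its top $v_L$ is the point $x^+$ that follows the last rung of stage $j$.

Finally, attach the zero function to all the points $(0,U_j,0)$, and let $Z$ be the set of $z$-components of all data points.

Only the last rung of each stage needs checking in (5.3). By (5.5), all data points have $u\ge0$, and $0\le U_j\le V_{j+1}$ componentwise. Hence both $\|V_{j+1}-U_j\|^2$ and $(V_{j+1}-U_j,U_j-u)$ are at most
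$$\|V_{j+1}\|^2\le(4^{j+2}\tau_{j+1})^2=\hat\alpha r^2.$$

We now verify (3.1) with one constant for all stages. There are three kinds of competing function $\ell_z$.

(i) *The zero function.* At each data point the attached function is at least a fixed positive multiple of the squared norm of its gradient. This is the required inequality.

(ii) *A function of the valley over $S_j$.* Points of the same valley were treated in Section 3. Any other data point either has $u=U_j$ and $y=0$, or satisfies $w_j\le-1$ and $\chi|y|\le1$ by (5.6) and (5.7). Thus (3.3) applies, and we add it to the inequality in (i).

(iii) *A rung function $\ell_i$.* Lemma 5.1(a) covers the other rungs and the points with $t=0$. A valley point has the same $t$-component as its base. At such a point Lemma 5.1(a) and (5.9) give
$$\ell_i\le h'+2r'^2-r_i^2\le\zeta\varepsilon^2-r_i^2.$$
The attached function is at least $(1-\zeta)\varepsilon^2$, so the difference is at least $(1-2\zeta)\varepsilon^2+r_i^2$.

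Lemma 3.1 now provides $f$, with $f\ge0$ and $f(0)=0$. Start Algorithm 2.1 at the first rung. The point that follows rung $i$ has value at most $\sigma^2h_i$, so Lemma 5.1(b) shows that the trials $\theta,\dots,\theta^M$ are accepted in turn. By Lemma 3.2 and (5.9), the algorithm then descends the valley and enters the next stage with a unit step. By induction it passes through every stage.

Since $\tau_j\to\infty$, we have $\|x_k\|\to\infty$. In each valley the point $v_{L/2}$ is an iterate $x_k$ with $k\ge L/2$. By (5.7) and (5.8),
$$f(x_k)\ge\tfrac14L\varepsilon^2\ge\tfrac18\sigma^2h\ge k^{-s}.\qquad\square$$

Every $s\in(p,1)$ satisfies (5.4) for large $m$. Thus, when $p<1$, the exponent in Theorem 2.4 cannot be increased even if the constant may depend on the problem in an arbitrary way.

For small $\mu$, two bounds already give an exponent close to $2p$, because for $m=2$ condition (5.4) reads $\theta^s>(1+\mu)/(1-\mu)$. For example, if $\mu=10^{-4}$ and $\theta=2$, then Theorem 5.3 holds in $R^5$ with $s=0.0003$.

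Algorithm 2.2 can produce a very long step in one iteration, and the result is correspondingly stronger.

**Theorem 5.4.** *Let $\mu,\beta\in(0,1)$, let $\{\phi_k\}$ be any sequence that converges to zero, and let $\Omega=R^2_+\times R^3$. There are a convex $f:R^5\to R$ with a Lipschitz gradient, a solution $x^*$ of* (1.1), *and a starting point for which Algorithm* 2.2 *gives $\|x_k\|\to\infty$ and*
$$f(x_k)-f(x^*)\ge\phi_k\quad\text{for infinitely many }k.$$

**Proof.** Take $m=2$, any $\sigma$ that satisfies (5.1), and $K\ge4$ with $(1/\beta-1)K\sigma^2>16$. Repeat the preceding construction, but give each stage a single rung, with step $\hat\alpha=\beta^{-M}$.

As $M\to\infty$, the value $h$ stays fixed while $\tau_{j+1}$ and $L$ tend to infinity. We can therefore satisfy (5.7), and replace (5.8) by the requirement that $\sigma^2h/8\ge\phi_k$ for all $k\ge L/2$. The verification of (5.3) and (3.1) is unchanged, and Lemma 3.2 applies to Algorithm 2.2. It remains to show that at each rung the search, which starts from $\alpha=1$, returns $\hat\alpha$.

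Let $\bar x=(0,U_j,0)$, and let $x^+$ be the top of the next valley. For $\alpha\ge1$ the trial point is
$$\bar x+(\alpha/\hat\alpha)(x^+-\bar x),$$
so different steps give different points. Since $f(\bar x)=0$ and $f$ is convex, the trial value is at most $f(x^+)$ for $1\le\alpha\le\hat\alpha$. The predicted decrease increases with $\alpha$, and $\hat\alpha$ is acceptable. Hence all these steps are acceptable.

Now consider the function $\ell^0$ of the next valley. It is positive at $x^+$, and by (5.6) and (5.7),
$$\ell^0(\bar x)\le-\tfrac18\varepsilon\tau_{j+1}=-\tfrac18KL\varepsilon^2\le-\tfrac1{16}K\sigma^2h.$$
At the trial point for $\hat\alpha/\beta$ we thus have
$$f\ge\ell^0\ge\tfrac1{16}(1/\beta-1)K\sigma^2h>h.$$
This step is rejected, and the search returns $\hat\alpha$. $\square$

## 6. The projected gradient

Inequality (2.6) uses no upper bound on the steps. Under the convexity and smoothness assumptions of Section 2, the projected gradients therefore tend to zero without (1.4). We now show that for nonconvex functions no geometric growth can be allowed.

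**Theorem 6.1.** *For any choice of the parameters of Algorithm* 2.1, *there are an infinitely differentiable $f:R^4\to R$, a compact box $\Omega$, and a starting point for which*
$$\inf_k\|\nabla_\Omega f(x_k)\|>0$$
*and the active set changes at every iteration.*

**Proof.** By scaling we may assume that $\gamma=2$. Let $\alpha_k=2\theta^{k+1}$. The equations
$$\xi_k=\frac{2+\xi_{k+1}+\xi_{k+2}}{\alpha_k\alpha_{k+1}},\qquad k\ge0,$$
have a solution with $0\le\xi_k\le1$, because the right side maps the set of such sequences into itself and is a contraction in the supremum norm. Set $r_k=(2+\xi_k+\xi_{k+1})/\alpha_k$. Then
$$0<r_k\le4/\alpha_k<2,\qquad r_{k+1}=\alpha_k\xi_k.$$

Let $C=45/(1-1/\theta)$. Define $\psi(w)=0$ for $w\le0$, and for $w>0$ let
$$\psi(w)=\tfrac12\theta^{-1/w}\left[C+\frac1{2\pi}\left(C\log\theta-\frac{w^4}{1+w}\right)\sin\frac{2\pi}w\right].$$
This function is infinitely differentiable. At $w_k=1/(k+1)$ it satisfies
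$$\psi(w_k)=C/\alpha_k,\qquad\psi'(w_k)=(w_k-w_{k+1})/\alpha_k.$$
Consider
$$f(t_1,t_2,u,w)=t_1(1+u)+t_2(1-u)+\psi(w),\qquad\Omega=[0,2]^2\times[-2,2]\times[0,1].$$
Let $x_k=(r_k,0,1+\xi_k,w_k)$ for even $k$, and $x_k=(0,r_k,-1-\xi_k,w_k)$ for odd $k$.

By symmetry it suffices to consider even $k$. Then $\nabla f(x_k)=(2+\xi_k,-\xi_k,r_k,\psi'(w_k))$, and the relations above show that $P(x_k-\alpha_k\nabla f(x_k))=x_{k+1}$. The predicted decrease is
$$(2+\xi_k)r_k+\xi_kr_{k+1}+\alpha_kr_k^2+\frac{(w_k-w_{k+1})^2}{\alpha_k}\le\frac{12+4+16+1}{\alpha_k}=\frac{33}{\alpha_k}.$$
Since $C/\alpha_k\le f(x_k)\le(C+12)/\alpha_k$ for all $k$, the actual decrease is at least
$$\frac{C(1-1/\theta)-12}{\alpha_k}=\frac{33}{\alpha_k}.$$
Thus the first trial is always accepted, and Algorithm 2.1 generates $\{x_k\}$.

The bounds $t_1\ge0$ and $t_2\ge0$ are active alternately. Decreasing the positive $t$-variable is feasible, and the corresponding partial derivative is $2+\xi_k$. Hence (2.4) gives $\|\nabla_\Omega f(x_k)\|\ge2$. $\square$

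This example satisfies every assumption of Theorems 3.2 and 3.4 of Calamai and Moré (1987) except the upper bound on the steps.

## 7. Concluding remarks

For smooth convex problems, the step in the gradient projection method can safely grow by the factor $1/(1-\mu)$ per iteration, and by no larger constant factor. For the customary small values of $\mu$ this allows very little growth.

A method that needs faster growth can use the test of Beck and Teboulle (2009) and Nesterov (2013),
$$f(x_{k+1})\le f(x_k)-d_k+\frac{\|x_{k+1}-x_k\|^2}{2\alpha_k}.$$
With this test (2.3) gives $\rho_{k+1}\le\rho_k$, and the $O(1/k)$ rate holds with no upper bound on the steps.

Our examples are worst cases, and they do not show that warm starts are slow on typical problems. We have not determined the exact exponent for a prescribed number of variables and bounds. Our lower bounds for Algorithm 2.1 also use the assumption that $\theta$ is an integer power of $1/\beta$, and we have not treated other ratios.

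## References

D. Azagra and C. Mudarra, "An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces," *Journal of Mathematical Analysis and Applications* 446 (2017) 1167–1182.

A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM Journal on Imaging Sciences* 2 (2009) 183–202.

D.P. Bertsekas, "On the Goldstein-Levitin-Polyak gradient projection method," *IEEE Transactions on Automatic Control* 21 (1976) 174–184.

J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Mathematical Programming* 195 (2022) 553–603.

P.H. Calamai and J.J. Moré, "Projected gradient methods for linearly constrained problems," *Mathematical Programming* 39 (1987) 93–116.

J.C. Dunn, "Global and asymptotic convergence rate estimates for a class of projected gradient processes," *SIAM Journal on Control and Optimization* 19 (1981) 368–400.

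C. Fox, A. Mishkin, S. Vaswani and M. Schmidt, "Glocal smoothness: Line search and adaptive step sizes can help in theory too!" arXiv:2506.12648 (2025).

A.N. Iusem, "On the convergence properties of the projected gradient method for convex optimization," *Computational and Applied Mathematics* 22 (2003) 37–52.

C.-J. Lin, "Projected gradient methods for nonnegative matrix factorization," *Neural Computation* 19 (2007) 2756–2779.

C.-J. Lin and J.J. Moré, "Newton's method for large bound-constrained optimization problems," *SIAM Journal on Optimization* 9 (1999) 1100–1127.

J.-J. Moreau, "Proximité et dualité dans un espace hilbertien," *Bulletin de la Société Mathématique de France* 93 (1965) 273–299.

Y. Nesterov, *Introductory Lectures on Convex Optimization* (Kluwer, Boston, 2004).

Y. Nesterov, "Gradient methods for minimizing composite functions," *Mathematical Programming* 140 (2013) 125–161.

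S. Salzo, "The variable metric forward-backward splitting algorithm under mild differentiability assumptions," *SIAM Journal on Optimization* 27 (2017) 2153–2181.

A.B. Taylor, J.M. Hendrickx and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Mathematical Programming* 161 (2017) 307–345.

S. Vaswani and R. Babanezhad, "Armijo line-search can make (stochastic) gradient descent provably faster," arXiv:2503.00229 (2025).

C. Wang and N. Xiu, "Convergence of the gradient projection method for generalized convex minimization," *Computational Optimization and Applications* 16 (2000) 111–120.
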